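# Static-Gain Secure Consensus for Multi-Agent Systems With Unknown Markovian Switching Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consensus controllers for Markovian switching topologies are often designed from the invariant distribution of the chain, without its transition rates. This paper determines for which linear agents such a design exists. The graphs are undirected, their union is connected, and at least one is disconnected. The agents use a common static gain, which is required to synchronize each component of a frozen graph. We prove that one such gain gives mean-square consensus for all rates if and only if the agent is a cascade of neutrally stable layers, each stabilizable by inputs that do not act on the layers driving it. For detectable agents, the resulting gain tolerates bounded deception attacks, event-triggered communication and bounded nondecreasing coupling strengths. If the condition fails, sufficiently slow switching makes any given moment of order greater than one diverge. We also bound the attack-induced error and show that it can be made independent of the rates exactly for neutrally stable, stabilizable agents. Spacecraft near a circular orbit satisfy the cascade condition, whereas double integrators do not.

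**Index Terms**—Multi-agent systems, deception attacks, Markovian switching topologies, unknown transition rates, event-triggered control

## I. INTRODUCTION

A multi-agent system (MAS) on an unreliable network must tolerate both false measurements and periods of disconnection. When the topology follows a Markov chain, the invariant distribution gives the fraction of time spent in each graph. It does not say how long a disconnection lasts. A controller designed from this distribution alone must therefore work at every switching speed.

For single integrators, Matei *et al.* [1] showed that a connected union graph suffices. You *et al.* [2] studied general linear agents under Markovian switching. Wang *et al.* [3] added deception attacks, observers, adaptive coupling and event-triggered communication, and applied their design to spacecraft. Their gain conditions and error bound involve the chain only through its invariant distribution. However, stability of a randomly switched system can depend on the switching rate [4], and so can the steady-state error of noisy single integrators on connected graphs [5]. This raises the question of which agents admit a gain, or an error bound, of the kind sought in [3].

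Results on deterministic switching give two partial answers. A static gain can be chosen without knowing the length of the connectivity window if the agents are neutrally stable [6], [7], or if they are fully actuated and have no exponentially unstable mode [6]. The dynamic controller of [6] removes full actuation, but it exchanges controller states. The static designs of Wang *et al.* [8] and Chen *et al.* [9] allow unstable agents, with gains that depend on the switching time scales. Persistently excited systems show the same division: the gain is independent of the excitation parameters in the neutrally stable case [10], but depends on them in the general construction of [11].

This paper gives necessary and sufficient conditions. We consider undirected graphs with a connected union and a disconnected member, and static gains that synchronize the components of each frozen graph. The contributions are as follows.

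1. A gain that works for all rates exists exactly when the agent passes a finite subspace test. The test does not involve the network. It covers both static-gain classes above, as well as some underactuated agents that are not neutrally stable.
2. When the test fails, every such gain loses stability in the $r$-th moment under slow switching, for each $r>1$. The threshold $r=1$ is sharp.
3. For detectable agents that pass the test, we bound the attack-induced error above and below by powers of the switching time scale. A rate-independent bound exists exactly for neutrally stable, stabilizable agents.

Section II formulates the problem. Section III contains the design and its converses. Section IV treats double integrators and spacecraft, and Section V concludes.

## II. PROBLEM FORMULATION

### A. Notation

The Euclidean norm and its induced norm are denoted by $|\cdot|$, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. For a real matrix $A$, let $E_\omega$ be the spectral projector of an imaginary eigenvalue $\mathrm i\omega$, including zero, and put
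$$J=\sum_\omega (A-\mathrm i\omega I)E_\omega .$$
This is a real nilpotent matrix and a polynomial in $A$. Let $\nu\ge1$ be the least integer with $J^\nu=0$. If the spectrum of $A$ lies in the closed left half-plane, then $e^{At}x$ is bounded on $t\ge0$ exactly when $Jx=0$. We call $A$ *neutrally stable* if $e^{At}$ is bounded on $t\geq 0$.

Let $\mathcal G_1,\dots,\mathcal G_s$ be undirected graphs on $N$ nodes, with adjacency entries $a_{ij}(p)$ and Laplacians $L_p$. Let $\Lambda$ be the set of all their positive Laplacian eigenvalues. The orthogonal projectors onto $\mathbf 1^\perp$, onto $\ker L_p\cap\mathbf 1^\perp$ and onto $\ker(L_p-\lambda I)$ are denoted by $Z$, $P_p$ and $P_{p,\lambda}$.

### B. System model

The agents obey
$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad x_i\in\mathbb R^n,\quad i=1,\dots,N. \tag{1}$$
The graph at time $t$ is $\mathcal G_{\sigma(t)}$. Initial states are deterministic.

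**Assumption 1.** The union of the graphs is connected, and $\mathcal G_1$ is disconnected.

Thus $P_1\neq0$ and $\bigcap_p\operatorname{Im}P_p=\{0\}$.

**Assumption 2.** The signal $\sigma$ is a stationary irreducible Markov chain. Its invariant distribution $\Pi$ is known, but its generator $\Upsilon$ is not.

Let $\mathcal U$ be the set of irreducible generators with invariant distribution $\Pi$. It contains
$$\Upsilon_\varepsilon=\varepsilon(\mathbf 1\Pi^T-I),\qquad \varepsilon>0,$$
under which the mode is redrawn from $\Pi$ at the rings of a Poisson clock of rate $\varepsilon$. For $s=2$ these are all the elements of $\mathcal U$. Let $H=H(\Upsilon)$ be the largest expected time needed to reach one mode from another. In particular, $H(\Upsilon_\varepsilon)=1/(\varepsilon\min_p\Pi_p)$.

The consensus error is $\delta=(Z\otimes I)x\in\mathcal D:=\mathbf 1^\perp\otimes\mathbb R^n$. The control $u_i=K\sum_ja_{ij}(\sigma)(x_j-x_i)$ gives the *nominal loop*
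$$\dot\delta=M_\sigma\delta,\qquad M_p=I\otimes A-L_p\otimes BK. \tag{2}$$
On $\mathcal D$ we have
$$e^{M_pt}=P_p\otimes e^{At}+\sum_{\lambda\in\Lambda}P_{p,\lambda}\otimes e^{(A-\lambda BK)t}. \tag{3}$$

**Definition 1.** A gain $K$ is *rate-free* if

- (R1) $A-\lambda BK$ is Hurwitz for every $\lambda\in\Lambda$;
- (R2) system (2) is exponentially mean-square stable for every $\Upsilon\in\mathcal U$.

Condition (R1) is the case of zero rates: if the graph freezes, each of its components reaches consensus. The decay rate in (R2) may depend on $\Upsilon$.

### C. Deception attacks

Agent $i$ receives the corrupted output $y_i+w_i$.

**Assumption 3.** The attack $w$ is a measurable process with $|w(t)|^2\le\tau$. The pair $(C,A)$ is detectable, and $G$ is fixed so that $A-GC$ is Hurwitz.

The attack may depend on the states and on $\sigma$. Bounded attacks that succeed at random, as in [3], are included. Our objective is to decide when a rate-free gain exists, and how the error caused by $w$ then depends on $\Upsilon$.

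## III. MAIN RESULTS

Each agent runs the observer
$$\dot{\hat x}_i=A\hat x_i+Bu_i+G(y_i+w_i-C\hat x_i). \tag{4}$$
It broadcasts according to a model-based trigger, in the manner of [12], with $t_1^i=0$ and
$$\tilde x_i(t)=e^{A(t-t_k^i)}\hat x_i(t_k^i),\qquad t_{k+1}^i=\inf\{t>t_k^i:|\tilde x_i(t)-\hat x_i(t)|\ge h\}. \tag{5}$$
When a link appears, its endpoints exchange their current values of $\tilde x$. The value $h=0$ stands for continuous communication. The control is
$$u_i=d_i(t)K\sum_j a_{ij}(\sigma(t))(\tilde x_j-\tilde x_i). \tag{6}$$
Each $d_i$ is absolutely continuous and nondecreasing, with values in a fixed interval $[d_-,d_+]\subset(0,\infty)$. The capped adaptive law of [3] has these properties.

Put $D=\operatorname{diag}(d_i)$, $q=\hat x-x$ and $e=\tilde x-x$. Then $\dot q_i=(A-GC)q_i+Gw_i$ and
$$\dot x=(I\otimes A-DL_\sigma\otimes BK)x-(DL_\sigma\otimes BK)e. \tag{7}$$

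We write $a\lesssim b$ if $a$ is at most a constant times $b$. The constant may depend on $A,B,C,G,K$, the graphs, $\Pi$, $d_\pm$ and the moment order. It does not depend on $\Upsilon$, time, $\tau$, $h$, the attack or the initial data. For example, for some $\kappa_0>0$,
$$|q(t)|+|e(t)|\lesssim e^{-\kappa_0t}|q(0)|+\sqrt\tau+h. \tag{8}$$

We now state the test. Let $\mathcal W_0$ be the stable subspace of $A$, and define
$$\mathcal B_k=\Big\{b\in\operatorname{Im}B:\ \sup_{t\ge0}\operatorname{dist}(e^{At}b,\mathcal W_{k-1})<\infty\Big\},\qquad \mathcal W_k=\mathcal W_{k-1}+\sum_{j\ge0}A^j\mathcal B_k .$$
These invariant subspaces stop growing after at most $n$ steps. If the spectrum of $A$ lies in the closed left half-plane, then $\mathcal B_k=\{b\in\operatorname{Im}B:Jb\in\mathcal W_{k-1}\}$.

**Definition 2.** The pair $(A,B)$ is *layered* if $\mathcal W_\ell=\mathbb R^n$ for some $\ell\ge1$. The least such $\ell$ is its *depth*.

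**Lemma 1.**

(a) If $(A,B)$ is layered with depth $\ell$, there are a gain $K$ and coordinates $(x^0,\dots,x^\ell)$ in which $A$ and $BK$ are block upper triangular, with diagonal blocks
$$(A_0,S_1,\dots,S_\ell)\quad\text{and}\quad(0,b_1b_1^T,\dots,b_\ell b_\ell^T).$$
Here $A_0$ is Hurwitz, $S_k^T=-S_k$, and $(S_k,b_k)$ is controllable. Empty blocks are allowed.

(b) Suppose that $(A,B)$ is not layered and that the spectrum of $A$ lies in the closed left half-plane. Then there is a nonzero quotient $\pi:\mathbb R^n\to\mathcal Y$ on which $A$ and $J$ induce maps $\bar A$ and $\bar J$ such that $\bar A$ has imaginary spectrum and
$$\ker\bar J\cap\operatorname{Im}(\pi B)=\{0\}. \tag{9}$$

*Proof:* (a) The map induced by $A$ on $\mathcal W_k/\mathcal W_{k-1}$ has bounded forward orbits and no stable eigenvalue. It is therefore a skew-symmetric matrix $S_k$ in a suitable basis. Lift these bases to $\mathbb R^n$.

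Choose $U_k$ with $\operatorname{Im}(BU_k)=\mathcal B_k$. The blocks of $BU_k$ with index above $k$ vanish. Its $k$-th block $b_k$ makes $(S_k,b_k)$ controllable, by the definition of $\mathcal W_k$. The required gain is
$$Kx=\sum_{k=1}^\ell U_kb_k^Tx^k. \tag{10}$$

(b) Let $\mathcal W$ be the final subspace and $\mathcal Y=\mathbb R^n/\mathcal W$. Since $\mathcal W\supset\mathcal W_0$, the spectrum of $\bar A$ is imaginary. If $b\in\operatorname{Im}B$ and $\bar J\pi b=0$, then $e^{\bar At}\pi b$ is bounded. The recursion then places $b$ in $\mathcal W$, so $\pi b=0$. ∎

*Remark 1:* Depth one means that $A$ is neutrally stable and $(A,B)$ is stabilizable. For a single input, these are the only layered pairs. If $\operatorname{rank}B=n$ and $A$ has no exponentially unstable mode, then $\mathcal W_k=\ker J^k$ for $k\ge1$, so $\ell=\nu$. If $A$ is nilpotent, then $\mathcal W_k\subset\operatorname{Im}B$, so the pair is layered only when $\operatorname{rank}B=n$.

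We next study a single layer,
$$\dot y=(I\otimes S-D(t)L_\sigma\otimes bb^T)y,\qquad g=(L_\sigma^{1/2}\otimes b^T)y, \tag{11}$$
where $S^T=-S$ and $(S,b)$ is controllable. For a set $\mathcal S$ of modes, let
$$V_{\mathcal S}=\min\big\{(y-z)^T(D^{-1}\otimes I)(y-z):\ (L_p\otimes I)z=0\text{ for all }p\in\mathcal S\big\}.$$
This quantity increases with $\mathcal S$ and is comparable to $\sum_{p\in\mathcal S}|(L_p\otimes I)y|^2$. For the set of all modes we write $V$, which is comparable to $|(Z\otimes I)y|^2$.

**Lemma 2.** The following hold along (11).

(a) While $\sigma\in\mathcal S$, $\dot V_{\mathcal S}\le-2|g|^2$.

(b) For $t\ge t_0$, $\ |y(t)-(I\otimes e^{S(t-t_0)})y(t_0)|\lesssim\int_{t_0}^t|g|$. Hence the same bound holds for the change in each $|(L_p\otimes I)y|$.

(c) Fix $\theta>0$. If mode $p$ is active for a total time of at least $\theta$ in $[t_0,t_0+1]$, then $|(L_p\otimes I)y(t_0)|^2\lesssim\int_{t_0}^{t_0+1}|g|^2$, with a constant depending on $\theta$.

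*Proof:* Let the columns of $W$ be a basis of $\bigcap_{p\in\mathcal S}\ker L_p$. Then $V_{\mathcal S}=y^T(Q\otimes I)y$, where
$$Q=D^{-1}-D^{-1}W(W^TD^{-1}W)^{-1}W^TD^{-1}.$$
We have $QDL_p=L_p$ for $p\in\mathcal S$, and $Q\otimes S$ is skew-symmetric. Also $\dot Q\le0$, because the form being minimized is nonincreasing in time. This proves (a). Variation of constants and the orthogonality of $e^{St}$ give (b).

For (c), we use the compactness argument of [11, Lemma 2.5]. The measurable functions $\alpha:[0,1]\to[0,1]$ with $\int\alpha\ge\theta$ form a weak-$*$ compact set. The matrix $\int_0^1\alpha(t)e^{S^Tt}bb^Te^{St}dt$ depends continuously on $\alpha$. It is positive definite by controllability and analyticity, and hence uniformly so.

Whenever $\sigma(t_0+t)=p$, part (b) shows that $(L_p^{1/2}\otimes b^Te^{St})y(t_0)$ differs from $g(t_0+t)$ by at most a constant times $\int_{t_0}^{t_0+1}|g|$. Squaring and integrating over these $t\in[0,1]$ proves (c). ∎

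The first theorem shows that layering is sufficient.

**Theorem 1.** Let Assumptions 1–3 hold and let $(A,B)$ be layered. Then the gain (10) is rate-free. For every $\Upsilon\in\mathcal U$ and $r\ge1$, there are $c,\kappa>0$ such that the protocol (4)–(6) satisfies
$$\|\delta(t)\|_r\le ce^{-\kappa t}\big(|\delta(0)|+|q(0)|\big)+c(\sqrt\tau+h). \tag{12}$$
If $h>0$, there is no Zeno behavior, and the expected number of events per unit time is bounded.

*Proof:* Each $S_k-\lambda b_kb_k^T$ with $\lambda>0$ is Hurwitz by LaSalle's principle. This gives (R1).

Call an integer window $[j,j+1]$ *good* if every mode is active in it for a time of at least $1/(2s)$. Let $\gamma(t_0,t)$ count the good windows inside $[t_0,t]$. By Lemma 2(a) and (c), $V$ never increases, and it shrinks by a fixed factor $\rho^2<1$ over each good window.

Multiplying (7) by $Z\otimes I$ gives a block triangular equation for $\delta$. The diagonal blocks of its transition matrix are $\lesssim\rho^{\gamma(t_0,t)}$. This includes the Hurwitz block if $\rho$ is taken close enough to one. Since $\gamma(t_0,t')+\gamma(t',t)\ge\gamma(t_0,t)-1$, repeated variation of constants bounds the whole transition matrix by a constant times
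$$\Gamma(t,t_0)=(1+t-t_0)^\ell\rho^{\gamma(t_0,t)}. \tag{13}$$
This bound depends only on the switching path. It holds for all admissible $D(\cdot)$ at once.

By irreducibility, each window is good with conditional probability at least some $\beta>0$, given the past. Hence
$$\mathbb E\rho^{r\gamma(t_0,t)}\le(1-\beta+\beta\rho^r)^{t-t_0-2},$$
and $\|\Gamma(t,t_0)\|_r$ decays exponentially in $t-t_0$. Estimate (12) follows from (8) and Minkowski's inequality. Taking $D=I$, $q(0)=0$ and $\tau=h=0$ gives (R2).

Finally, $m_i=\tilde x_i-\hat x_i$ satisfies $\dot m_i=Am_i-Bu_i-G(w_i-Cq_i)$ between events. Thus
$$|\dot m_i|\lesssim|\delta|+|q|+\sqrt\tau+h .$$
Agent $i$ has at most $1+h^{-1}\int_t^{t+1}|\dot m_i|$ events in $[t,t+1]$. This number is finite on every path by (8) and (13), and its mean is bounded in $t$ by (12). ∎

For the converse, we need only the following consequence of (R1):
$$\text{no imaginary eigenvalue of }A\text{ is an eigenvalue of }A-\lambda BK\text{ for any }\lambda\in\Lambda. \tag{14}$$

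The idea is that a connection may break in the middle of a maneuver. This has probability of order $\varepsilon$, and the ensuing drift lasts for a time of order $1/\varepsilon$. The proof shows that, without layering, this effect can be repeated indefinitely.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $r>1$, and let $K$ satisfy (14). Suppose that $(A,B)$ is not layered, or that $\operatorname{tr}(JBK)\ne0$. Then, for all sufficiently small $\varepsilon>0$, the nominal loop (2) with generator $\Upsilon_\varepsilon$ satisfies
$$\int_0^\infty e^{-\varepsilon t}\,\mathbb E|\delta(t)|^r\,dt=\infty$$
for every $\delta(0)$ outside a proper subspace of $\mathcal D$.

*Proof:* The initial states with a finite integral form a subspace. Suppose that it is all of $\mathcal D$ along a sequence $\varepsilon\to0$. We show that $\operatorname{tr}(JBK)=0$ and that $(A,B)$ is layered.

*Step 1: A family of norms.* Let $\Phi(t)$ be the transition matrix of (2). On the complexification of $\mathcal D$, define the norm
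$$|z|_\varepsilon=\Big(\int_0^\infty e^{-\varepsilon t}\,\mathbb E|\Phi(t)z|^rdt\Big)^{1/r}.$$
We use the same symbol for the induced operator norm. Conditioning on the first ring of the clock, and discarding the integral before it, gives
$$\sum_p\Pi_p\int_0^\infty\varepsilon e^{-2\varepsilon t}\,|e^{M_pt}z|_\varepsilon^r\,dt\le|z|_\varepsilon^r. \tag{15}$$

Every eigenvalue $\mu$ of $A$ is an eigenvalue of $M_1$ on $\mathcal D$, because $P_1\neq0$. So (15) forces $r\operatorname{Re}\mu<2\varepsilon$. The spectrum of $A$ therefore lies in the closed left half-plane.

For a bounded scalar function $f$ on $[0,a]$ with $a\le1/\varepsilon$, Hölder's inequality and (15) give
$$\Big|\int_0^af(t)e^{M_pt}dt\Big|_\varepsilon\lesssim\varepsilon^{-1/r}a^{1-1/r}\sup|f|. \tag{16}$$

*Step 2: Short and long dwell times.* The matrices $\int_0^1f(t)e^{M_pt}dt$ form a finite-dimensional, hence closed, space. It contains $e^{M_pt}$ for $t\in[0,1]$, and thus all derivatives of this function at zero. By (16), for each fixed $j\ge0$,
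$$|M_p^j|_\varepsilon\lesssim\varepsilon^{-1/r}. \tag{17}$$

Fix an imaginary eigenvalue $\mathrm i\omega$ of $A$, and put $Y=M_1-\mathrm i\omega I$. By (14), the spectral projector of $M_1$ at $\mathrm i\omega$ is $P_1\otimes E_\omega$. This projector is a polynomial in $Y$, so
$$F:=P_1\otimes(A-\mathrm i\omega I)E_\omega=\sum_{j\ge1}c_jY^j$$
is a finite sum without a constant term. Also $FY^n=0$.

Choose $\psi\in C_c^\infty(0,1)$ with $\int\psi=1$ and $\int t^j\psi=0$ for $1\le j\le n$. Expanding $Fe^{Yt}$, and then integrating by parts, we get
$$F=F\int_0^{1/\varepsilon}\varepsilon\psi(\varepsilon t)e^{Yt}dt=\sum_{j\ge1}c_j(-1)^j\varepsilon^{j+1}\int_0^{1/\varepsilon}\psi^{(j)}(\varepsilon t)e^{-\mathrm i\omega t}e^{M_1t}dt .$$
Now (16) with $a=1/\varepsilon$ yields $|F|_\varepsilon\lesssim\varepsilon$. Summing over $\omega$ and using (17), we find that the matrices $T_{p,j}=(P_1\otimes J)M_p^j$ satisfy
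$$|T_{p,j}|_\varepsilon\lesssim\varepsilon^{1-1/r}\to0 .$$

The spectral radius is bounded by every operator norm and does not depend on $\varepsilon$. Hence every nonempty product of the $T_{p,j}$ is nilpotent. Levitzki's theorem states that a multiplicative semigroup of nilpotent matrices is simultaneously strictly triangularizable [13, Sec. 2.1]. Consequently,
$$\text{every product of }\dim\mathcal D\text{ of the matrices }T_{p,j}\text{ is zero.} \tag{18}$$

By Assumption 1, $\operatorname{tr}(P_1L_p)>0$ for some $p$. Since $JA$ is nilpotent,
$$0=\operatorname{tr}T_{p,1}=-\operatorname{tr}(P_1L_p)\operatorname{tr}(JBK).$$
Thus $\operatorname{tr}(JBK)=0$.

*Step 3: Layering.* Suppose that $(A,B)$ is not layered. Take $\pi$ from Lemma 1(b), and put $\Theta=P_1\otimes\pi\neq 0$. We claim that if $z\in\operatorname{Im}(P_1\otimes I)$ and $\Theta z\ne0$, then $\Theta T_{p,j}z\ne0$ for some $p$ and $j$. Since $T_{p,j}z$ again lies in $\operatorname{Im}(P_1\otimes I)$, iterating the claim contradicts (18).

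Suppose that the claim fails for $z$. Fix $p$ and set $y(t)=\Theta e^{M_pt}z$. Then $(I\otimes\bar J)y\equiv0$. The vector
$$\dot y-(I\otimes\bar A)y=-(P_1L_p\otimes\pi BK)e^{M_pt}z$$
is annihilated by $I\otimes\bar J$, and each of its $N$ blocks lies in $\operatorname{Im}(\pi B)$. It vanishes by (9). Therefore $y(t)=(I\otimes e^{\bar At})\Theta z$.

On the other hand, (3) gives
$$y(t)=(P_1P_p\otimes e^{\bar At})\Theta z+\sum_\lambda\big(P_1P_{p,\lambda}\otimes\pi e^{(A-\lambda BK)t}\big)z .$$
By (14), no exponent in the last sum is an eigenvalue of $\bar A$. Linear independence of exponential polynomials gives $(P_1P_p\otimes I)\Theta z=\Theta z$. Both projectors are orthogonal, so comparing norms gives $(P_p\otimes I)\Theta z=\Theta z$. This holds for every $p$. Assumption 1 then forces $\Theta z=0$, a contradiction. ∎

*Remark 2:* The Lyapunov computation in [3] replaces $\mathbb E[(\cdot)\mathbf 1_{\{\sigma(t)=p\}}]$ by $\Pi_p\mathbb E[\cdot]$. This treats the state as independent of the current mode, which removes the rates from the calculation. Theorem 2 shows that they cannot be removed in general, even without attacks. The theorem concerns the nominal loop, and we do not analyze the particular dynamic trigger of [3].

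The constants in (12) depend on $\Upsilon$. To control this dependence, consider (11) with constant $D$, and define
$$\Omega=\sup\frac{\int_0^\infty|g|\,dt}{V(0)^{1/2}},\qquad \varphi(t_0,t)=\sup\Big(\frac{V(t)}{V(t_0)}\Big)^{1/2}.$$
The suprema range over all constant $D$ with diagonal entries in $[d_-,d_+]$ and all solutions with a nonzero denominator. Both quantities are functions of the switching path alone.

The next proof adapts the induction on the number of operators used for products of contractions and projections [14], [15].

**Lemma 3.** Let Assumption 1 hold. For each $r\ge1$ there is a constant $c$ such that, for every $\Upsilon\in\mathcal U$ and every initial mode,
$$\|\Omega\|_r\le c,\qquad\|\varphi(t_0,t)\|_r\le2\exp\Big(-\frac{t-t_0}{c(1+H)}\Big).$$

*Proof:* Let $O_p$ be the time spent in mode $p$ during $[0,1]$. For the stationary chain, Jensen's inequality and the Markov property give
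$$\Pi_p^2\le\mathbb EO_p^2=2\int_0^1\!\!\int_{t}^1\mathbb P\{\sigma(t)=\sigma(t')=p\}\,dt'dt\le2\Pi_p\,\mathbb E[O_p\mid\sigma(0)=p].$$
Put $\theta=\min_p\Pi_p/4$. Since $O_p\le1$, it follows that, for every $\Upsilon\in\mathcal U$,
$$\mathbb P\{O_p\ge\theta\mid\sigma(0)=p\}\ge\theta. \tag{19}$$

Let $T_{\mathcal S}$ be the first time at which $\sigma\notin\mathcal S$. Let $\Omega_{\mathcal S}$ be the least number such that
$$\int_0^{T_{\mathcal S}}|g|\le\Omega_{\mathcal S}V_{\mathcal S}(0)^{1/2}$$
for all constant $D$ and all solutions. It depends only on the path up to $T_{\mathcal S}$. We bound it by induction on $|\mathcal S|$, starting from $\Omega_\emptyset=0$. Suppose that $R\ge1$ bounds its $L^r$ norm for all sets with fewer than $k$ modes, all initial modes and all $\Upsilon\in\mathcal U$. Fix $\mathcal S$ with $|\mathcal S|=k$.

Divide time into successive *rounds*. A round starts at a time $t_0$, with $\mathcal S_0=\emptyset$. For $j=1,\dots,k$, let $a_j$ be the first time from $t_{j-1}$ onward at which $\sigma\notin\mathcal S_{j-1}$, and put
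$$\mathcal S_j=\mathcal S_{j-1}\cup\{\sigma(a_j)\},\qquad t_j=a_j+1 .$$
The round ends at $t_k$, which is finite by irreducibility. Let $X_j$ be the value of $\Omega_{\mathcal S_{j-1}}$ for the path starting at $t_{j-1}$.

Call the round *successful* if, for each $j$, we have $X_j\le2R$ and mode $\sigma(a_j)$ is active for a time of at least $\theta$ in $[a_j,t_j]$. By Markov's inequality, (19) and the strong Markov property, a round is successful with conditional probability at least $\beta=(\theta/2)^k$.

Before $T_{\mathcal S}$, the sets $\mathcal S_j$ lie in $\mathcal S$ and $V_{\mathcal S}$ is nonincreasing. By Lemma 2(a), the part of the round before $T_{\mathcal S}$ contributes at most $XV_{\mathcal S}(t_0)^{1/2}$ to $\int|g|$, where $X=k+\sum_jX_j$. The conditional $L^r$ norm of $X$ is at most $k(1+R)$.

Consider a successful round that ends by $T_{\mathcal S}$, and put $\Delta=V_{\mathcal S}(t_0)-V_{\mathcal S}(t_k)$. We claim that, for $0\le j\le k$,
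$$\int_{t_0}^{t_j}|g|+\sum_{p\in\mathcal S_j}|(L_p\otimes I)y(t_0)|\lesssim\Delta^{1/2}. \tag{20}$$
This is trivial for $j=0$. If it holds for $j-1$, Lemma 2(b) gives $V_{\mathcal S_{j-1}}(t_{j-1})\lesssim\Delta$. Since $X_j\le2R$, we get $\int_{t_{j-1}}^{a_j}|g|\lesssim\Delta^{1/2}$. Lemma 2(a) gives $\int_{a_j}^{t_j}|g|^2\le\Delta$, so Lemma 2(c) yields $|(L_{\sigma(a_j)}\otimes I)y(a_j)|\lesssim\Delta^{1/2}$. Lemma 2(b) transfers this bound to $t_0$, which proves (20).

Since $\mathcal S_k=\mathcal S$, (20) gives $V_{\mathcal S}(t_0)\lesssim\Delta$. Such a round therefore shrinks $V_{\mathcal S}$ by a factor $\rho^2<1$ independent of $\Upsilon$. Summing over rounds,
$$\|\Omega_{\mathcal S}\|_r\le k(1+R)\sum_{j\ge0}(1-\beta+\beta\rho^r)^{j/r}.$$
This completes the induction and bounds $\Omega$.

Now let $\mathcal S$ contain all modes. By Markov's inequality and the Markov property, a waiting time $a_j-t_{j-1}$ exceeds $2mH$ with conditional probability at most $2^{-m}$. The duration of a round thus has conditional $L^r$ norm $\lesssim1+H$. The same summation gives
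$$\Big\|\int_0^\infty\varphi(0,t)\,dt\Big\|_r\lesssim1+H .$$
Since $\varphi(0,\cdot)$ is nonincreasing, $\|\varphi(0,t_*)\|_r\le1/2$ for some $t_*\lesssim1+H$ and every initial mode. Finally, $\varphi\le1$ and $\varphi(t_0,t)\le\varphi(t_0,t')\varphi(t',t)$. The Markov property now gives the exponential bound. ∎

**Theorem 3.** Let Assumptions 1–3 hold.

(a) Let $(A,B)$ be layered with depth $\ell$, and use the gain (10) in (4)–(6). For every $r\ge1$, uniformly in $\Upsilon\in\mathcal U$,
$$\limsup_{t\to\infty}\|\delta(t)\|_r\lesssim(1+H)^{\ell-1}(\sqrt\tau+h).$$

(b) Let $\nu\ge2$, let $K$ be any rate-free gain, and take $h=0$, $D=I$ and zero initial data. There is an admissible attack, independent of $\sigma$, such that under $\Upsilon_\varepsilon$ with $\varepsilon$ sufficiently small,
$$\liminf_{t\to\infty}\|\delta(t)\|_2\gtrsim H^{\nu-1}\sqrt\tau .$$

*Proof:* (a) Put $\eta=\sqrt\tau+h$. The matrix $D(t)$ increases to a random limit $D_\infty$. In (7), replace $D$ by $D_\infty$ and remove from $e$ the decaying term due to $q(0)$. The difference is a forcing term that tends to zero in every $L^r$, by (12), the Cauchy–Schwarz inequality and bounded convergence.

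The pathwise bound (13) also applies to $D_\infty$. Hence the responses of $\delta$ to this forcing and to the initial state tend to zero in $L^r$. We may therefore assume that $D$ is constant in time, though random, that $x(0)=0$, and that $|e|\lesssim\eta$.

The last layer obeys
$$\dot x^\ell=(I\otimes S_\ell-DL_\sigma\otimes b_\ell b_\ell^T)x^\ell-(DL_\sigma\otimes b_\ell b_\ell^T)e^\ell .$$
Fix $t$, and extend the stationary chain to negative times. Let $y$ solve (11) for the pair $(S_\ell^T,b_\ell)$ and the reversed signal $\sigma(t-\cdot)$. Then
$$\frac{d}{dt'}\Big[y(t-t')^T(D^{-1}\otimes I)x^\ell(t')\Big]=-g(t-t')^T\big(L_{\sigma(t')}^{1/2}\otimes b_\ell^T\big)e^\ell(t').$$
Integrating over $[0,t]$ with $y(0)=x^\ell(t)$ gives $|x^\ell(t)|\lesssim\eta\,\Omega$, where $\Omega$ is evaluated on the reversed path. The reversed chain also has its generator in $\mathcal U$. Lemma 3 yields $\sup_t\|\delta^\ell(t)\|_r\lesssim\eta$ for every $r$.

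For $1\le k<\ell$, the equation for $\delta^k$ is the projection of (11), with a forcing term $\lesssim\eta+\sum_{j>k}|\delta^j|$. The second bound of Lemma 3 and the Cauchy–Schwarz inequality give
$$\sup_t\|\delta^k(t)\|_r\lesssim(1+H)\Big(\eta+\sum_{j>k}\sup_t\|\delta^j(t)\|_{2r}\Big).$$
For $k=0$ the same holds without the factor $1+H$, since $A_0$ is Hurwitz. Downward induction proves (a).

(b) By Theorem 2 the pair is layered, so the spectrum of $A$ lies in the closed left half-plane. Choose $p$ with $P_1P_p\ne P_1$. For a constant vector $v$, apply on $[0,1]$ the pulse
$$w_0(t)=v+\int_0^t(I\otimes Ce^{At'}G)v\,dt' .$$
It makes the innovation $w-(I\otimes C)q$ equal to $v$. If the mode stays at $p$, the state $x=\hat x-q$ at time $a\le1$ is
$$z(a)=\int_0^a\big(e^{M_pt}-I\otimes e^{At}\big)(I\otimes G)v\,dt .$$
By (3) and (R1), as $t\to\infty$,
$$(P_1\otimes J^{\nu-1})\big(e^{M_pt}-I\otimes e^{At}\big)(I\otimes G)=(P_1P_p-P_1)\otimes e^{At}J^{\nu-1}G+o(1). \tag{21}$$

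No nonzero vector in $\operatorname{Im}J^{\nu-1}$ decays under $e^{At}$. If $J^{\nu-1}G=0$, then $J^{\nu-1}e^{(A-GC)t}=e^{At}J^{\nu-1}$, contradicting Assumption 3. Hence the analytic function in (21) is not identically zero. We can thus choose $v$ and a nondegenerate closed interval $\mathcal I\subset(0,1)$ such that $|w_0|^2\le\tau$ and, for $a\in\mathcal I$,
$$|z(a)|\lesssim\sqrt\tau\lesssim|(P_1\otimes J^{\nu-1})z(a)| .$$

Let $w(t)=\xi_jw_0(t-j)$ on $[j,j+1)$, where the $\xi_j$ are independent fair signs, independent of $\sigma$. If $\delta_j$ is the response to the $j$-th unsigned pulse, then
$$\mathbb E|\delta(t)|^2=\sum_j\mathbb E|\delta_j(t)|^2 .$$

Take $t\ge2/\varepsilon$ and an integer $j$ with $1/\varepsilon\le t-j\le2/\varepsilon$. Consider the event that $\sigma(j)=p$ and that the clock rings exactly once in $[j,t]$, at a time $j+a$ with $a\in\mathcal I$, drawing mode 1. Its probability is $\Pi_p\Pi_1\varepsilon|\mathcal I|e^{-\varepsilon(t-j)}\gtrsim\varepsilon$.

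Since $P_1L_1=0$, the component $(P_1\otimes I)x$ evolves freely in mode 1. On this event, for small $\varepsilon$,
$$|\delta_j(t)|\ge\big|(P_1\otimes e^{A(t-j-a)})z(a)\big|\gtrsim\varepsilon^{1-\nu}\sqrt\tau,$$
because the term of degree $\nu-1$ in the Jordan expansion dominates. There are at least $1/\varepsilon-1$ such integers $j$. Hence $\mathbb E|\delta(t)|^2\gtrsim\varepsilon^{2-2\nu}\tau$, which proves (b). ∎

Combining the three theorems with Remark 1 answers the question of Section I.

**Corollary 1.** Let Assumptions 1–3 hold.

1. A rate-free gain exists if and only if $(A,B)$ is layered.
2. Take $h=0$ and $D=I$. Some rate-free gain satisfies $\limsup_t\|\delta(t)\|_2\lesssim\sqrt\tau$, uniformly over $\Upsilon\in\mathcal U$ and over admissible attacks, if and only if $A$ is neutrally stable and $(A,B)$ is stabilizable.

*Remark 3:* The gain (10) uses only $A$ and $B$. Thus, if a rate-free gain exists for one network satisfying Assumption 1 and one distribution $\Pi$, then a single gain is rate-free for all such networks and distributions.

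## IV. EXAMPLES

### A. Double integrators

A double integrator is not layered, by Remark 1. For two agents, the critical switching speed can be computed exactly.

Let the link be absent in mode 1 and present in mode 2, and let $K=(k_1,k_2)$ with $k_1,k_2>0$. The relative state satisfies $\dot x=v$, with $\dot v=0$ in mode 1 and $\dot v=-2(k_1x+k_2v)$ in mode 2. Then the nominal loop is mean-square stable if and only if
$$\varepsilon>\varepsilon_c=\frac{\Pi_1k_1}{\Pi_2k_2}.$$

To see this, let $X_p,Y_p,W_p$ be the expectations of $x^2,xv,v^2$ multiplied by $\mathbf 1_{\{\sigma=p\}}$. An equilibrium of their six linear differential equations satisfies
$$Y_1+Y_2=0,\quad W_1=\varepsilon(\Pi_2Y_1-\Pi_1Y_2),\quad\Pi_2W_1=\Pi_1W_2,\quad k_1Y_2+k_2W_2=0 .$$
The other two equations determine $X_1$ and $X_2$ uniquely. A nonzero equilibrium therefore exists exactly at $\varepsilon=\varepsilon_c$.

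The moment flow preserves the positive semidefinite cone, so its spectral abscissa is an eigenvalue and can vanish only at $\varepsilon_c$. The abscissa is positive for small $\varepsilon$ by Theorem 2, and negative for large $\varepsilon$ by averaging. Continuity proves the claim. Multiplying $K$ by a larger coupling strength does not change $\varepsilon_c$.

The same example shows that Theorem 2 fails at $r=1$. Suppose that $k_2^2\ge2k_1$ and $\Pi_2>\Pi_1$. Let $\mathcal N(x,v)$ be the total distance traveled from $(x,v)$ if the link stays on forever. This is a norm. Since the poles are real, the motion from $(1,0)$ is monotone, so $\mathcal N(1,0)=1$.

A connected period of length $T$ lowers $\mathcal N$ by $\int_0^T|v|$. The next disconnected period raises it, in expectation, by at most
$$\frac{\mathbb E|v(T)|}{\varepsilon\Pi_2}=\frac{\Pi_1}{\Pi_2}\,\mathbb E\int_0^T|v|,$$
because $T$ is exponential with rate $\varepsilon\Pi_1$. The last expectation is itself a norm of the state at the start of the cycle. Hence $\mathbb E\mathcal N$ contracts geometrically from cycle to cycle, and $\int_0^\infty\mathbb E|\delta|\,dt<\infty$ for every $\varepsilon>0$.

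### B. Spacecraft

For a circular reference orbit of angular rate $\omega_0>0$, the relative motion considered in [3] is described by the Clohessy–Wiltshire equations
$$\ddot x=3\omega_0^2x+2\omega_0\dot y+u_x,\qquad\ddot y=-2\omega_0\dot x+u_y,\qquad\ddot z=-\omega_0^2z+u_z .$$
This agent is not neutrally stable, and it has three inputs for six states. Put
$$\zeta_4=\dot y+2\omega_0x,\qquad\zeta_1=\omega_0x-2\zeta_4,\qquad\zeta_2=\dot x,\qquad\zeta_3=\omega_0y-2\dot x .$$
Then
$$\dot\zeta_1=\omega_0\zeta_2-2u_y,\quad\dot\zeta_2=-\omega_0\zeta_1+u_x,\quad\dot\zeta_3=-3\omega_0\zeta_4-2u_x,\quad\dot\zeta_4=u_y .$$

The inputs $u_x$ and $u_z$ have bounded impulse responses, and they control the subspace $\mathcal W_1=\{\zeta_4=0\}$. The input $u_y$ controls the quotient. The agent is therefore layered, with $\ell=\nu=2$. In the coordinates $(x,y,z,\dot x,\dot y,\dot z)$, formula (10) gives
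$$K=\begin{pmatrix}0&-2\omega_0&0&5&0&0\\2\omega_0&0&0&0&1&0\\0&0&0&0&0&1\end{pmatrix}.$$

This gain is rate-free on every network satisfying Assumption 1. Take position measurements, $h=0$ and $D=I$. By Theorem 3, the worst-case steady-state root-mean-square error under $\Upsilon_\varepsilon$ has exact order $\sqrt\tau/\varepsilon$ as $\varepsilon\to0$. No rate-free gain achieves a smaller order.

Here $J$ maps a state to the pure along-track displacement $-3\zeta_4$. Hence $\operatorname{tr}(JBK)=-3K_{22}$ for any gain $K$. By Theorem 2, a rate-free gain can never feed the along-track position error to the along-track thrust.

The gain reported in [3] is $K=(K_0,\ 1.7904\,I)$, where $K_0$ has symmetric part $0.6016\,I$. Thus $K_{22}\neq0$. As a polynomial in $\mu$, $\det(\mathrm i\omega I-A+\mu BK)$ has leading coefficient $\det(K_0+1.7904\,\mathrm i\omega I)\ne0$. So $dK$ satisfies (14) for all but finitely many coupling strengths $d>0$. For each such $d$, on any given network satisfying Assumption 1, the nominal loop is mean-square unstable under $\Upsilon_\varepsilon$ for all sufficiently small $\varepsilon$.

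## V. CONCLUSION

For undirected Markovian topologies with a connected union and a disconnected mode, a rate-free static gain exists exactly for layered agents. For detectable agents, the gain constructed here remains effective with attacked observers, event-triggered broadcasts and capped adaptive coupling. The attack-induced error can be bounded independently of the rates only for neutrally stable agents.

The upper and lower error exponents agree when $\ell=\nu$, as for the spacecraft model. The optimal exponent for $\ell>\nu$ remains open, as do the cases of directed graphs and of gains that violate (14).
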